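# Edge Paths on the Stable Multi-Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable multi-set assigns non-negative integers to the $n$ vertices of a graph, subject to bounds on the vertices and edges. We ask how many steps between adjacent extreme points are needed to cross the convex hull of these assignments.

We first show that the odd cycle relaxation determines the extreme points of this polytope and their adjacency. We then prove distance bounds that are independent of the vertex and edge bounds. The diameter of the polytope is at most $3n$. The largest possible diameter of a face is $\Theta(n^2)$, but only $O(n\log n)$ if the graph is bipartite. For an integer objective $c\neq0$, every extreme point is joined to an optimum by an improving path of length $O(n^2\log(2\|c\|_1))$. Already for the cardinality objective, $\Omega(n^2)$ improving steps can be necessary.

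Keywords: stable multi-sets, diameter of polytopes, monotone paths

## 1 Introduction

Koster and Zymolka [14] introduced stable multi-sets as an integer version of stable sets. They compared the two polytopes through their facets and found that odd cycle and clique inequalities carry over. In this paper we compare the graphs of the two polytopes. Any two stable sets are at most $n$ steps apart, on the polytope as well as on each face that contains them, and an optimum can always be reached in at most $n$ improving steps. Which of these facts survive when multiplicities may be arbitrarily large?

It turns out that the diameter remains linear, whereas the other two quantities do not. A face can have quadratic diameter, and this is the worst case. The shortest improving path can have quadratic length, and for polynomially bounded integer weights this is the worst case up to a logarithmic factor. The upper bounds require no description of the polytope. They rest on the fact that every extreme point is determined by a forest of tight edges, together with one vertex bound or one odd cycle inequality for each tree.

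Section 2 reviews earlier work, and Section 3 fixes the problem. Extreme points and adjacency are the subject of Section 4. Section 5 contains the upper and lower bounds on distances. In Section 6 we set the results beside those for stable sets and list the gaps that remain.

Throughout, $G=(V,E)$ is a simple graph with $n=|V|\ge 1$. The words *vertex* and *edge* refer to $G$; for polytopes we speak of *extreme points* and *adjacency*. The unit vector of $v\in V$ is $e^v$, and $\chi^C$ is the incidence vector of the vertex set of a cycle $C$. A *sign vector* of a tree $K$ in $G$ is a vector that is $\pm1$ on $K$, has opposite values at the ends of every edge of $K$, and is zero elsewhere.

## 2 Preliminaries: the Graph of the Stable Set Polytope

Chvátal [6] proved that two stable sets are adjacent exactly when their symmetric difference induces a connected subgraph. Exchanging the components of a symmetric difference one at a time gives the three bounds of $n$ mentioned above. Adjacent stable sets are also adjacent on the linear relaxation. This is an instance of the quasi-integrality of set partitioning polytopes, studied by Trubin [19] and by Balas and Padberg [1]. Michini and Sassano [16] showed that the linear relaxation also has diameter at most $n$.

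Naddef [17] bounded the diameter of every $0/1$ polytope by its dimension. For lattice polytopes in $[0,k]^n$, Kleinschmidt and Onn [13] obtained the bound $kn$. Its refinements [8, 9] and the bounds of Black [3] for improving paths also grow with $k$, which for stable multi-sets is the largest vertex bound.

If $G$ is bipartite, the stable multi-set polytope becomes a dual network flow polyhedron after a change of signs. Balinski [2] proved a sharp quadratic diameter bound for the (unbounded) dual transportation polyhedra. For a network with $N$ nodes and $m$ arcs, Borgwardt, Finhold and Hemmecke [5] proved the bound $\min\{(N-1)m,N^3/6\}$. Strongly polynomial pivot rules for such polyhedra were given by Orlin, Plotkin and Tardos [18].

Bonifas et al. [4] bounded diameters in terms of subdeterminants, by showing that unions of normal cones expand in volume. Dadush and Hähnle [7] followed a randomly perturbed objective along three line segments. They obtained the bound $O((n/\tau)\log(2/\tau))$ when every normal cone contains a ball of radius $\tau$ centered at a unit vector. Sections 5.2 and 5.4 build on these two methods.

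For stable multi-sets in general graphs, the polyhedral work [14, 15] concerns valid inequalities and the linear relaxation. We know of no published diameter bound for their convex hull that is polynomial in $n$ alone.

## 3 Problem Description

Let non-negative integers $\alpha_v$, $v\in V$, and $\beta_{vw}$, $vw\in E$, be given. As in [14], the *model inequalities* are
$$0\le t_v\le\alpha_v\quad(v\in V),\qquad t_v+t_w\le\beta_{vw}\quad(vw\in E).$$
They define a polytope $T_{LP}$. Its set of integer points is $T$, and $T_{IP}=\operatorname{conv}(T)$. For bipartite $G$ we have $T_{IP}=T_{LP}$. The *slack* of an edge $vw$ at $t$ is $\beta_{vw}-t_v-t_w$, and the edge is *tight* if its slack is zero.

Adding the inequalities
$$\sum_{v\in C}t_v\le\Big\lfloor\tfrac12\sum_{vw\in E(C)}\beta_{vw}\Big\rfloor\qquad\text{for all odd cycles }C \tag{1}$$
to $T_{LP}$ gives the *cycle relaxation* $T_{CY}\supseteq T_{IP}$. If $t\in T_{LP}$ has an integer sum over $C$, then (1) is tight at $t$ exactly when the slacks of the edges of $C$ add up to at most one.

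**Definition 3.1** *A path on a polytope is a sequence of extreme points in which consecutive points are adjacent. The distance between two extreme points is the least number of steps of a path joining them, and the diameter is the largest distance. A path is $c$-monotone if $c\cdot t$ strictly increases at every step.*

The faces of stable multi-set polytopes include a much wider class of integer hulls.

**Lemma 3.2** *Let $X\subseteq\mathbb Z^n$ be the set of integer solutions of a system of inequalities of the forms $\pm z_v\le b$ and $\pm z_v\pm z_w\le b$, with $v\ne w$ and integer right hand sides. If $X$ is finite and non-empty, then $\operatorname{conv}(X)$ is affinely isomorphic to a face of a stable multi-set polytope on $2n$ vertices.*

**Proof.** Let the integer $L$ exceed all $|b|$ and all $\|z\|_\infty$, $z\in X$. Introduce vertices $v^+,v^-$, joined by an edge with bound $2L$. An inequality $\sigma z_v+\tau z_w\le b$ becomes an edge $v^\sigma w^\tau$ with bound $2L+b$. An inequality $\sigma z_v\le b$ becomes the bound $L+b$ at $v^\sigma$. Of parallel inequalities we keep the strongest, and missing vertex bounds are set to $2L$. Then $t_{v^\pm}=L\pm z_v$ maps $X$ onto the set of stable multi-sets at which all edges $v^+v^-$ are tight. ■

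## 4 Extreme Points and Adjacency

An extreme point of $T_{IP}$ need not be an extreme point of $T_{LP}$. On a triangle with all bounds equal to $3$, the point $(2,1,1)$ is determined by two edge inequalities and the cycle inequality. In $T_{LP}$, however, it lies between $(3,0,0)$ and $(\frac32,\frac32,\frac32)$. The following definition accounts for such points.

**Definition 4.1** *A frame of $t\in T$ is a spanning forest of tight edges, together with one anchor for each of its trees $K$. An anchor is either*

*(a) a vertex $r$ of $K$ with $t_r\in\{0,\alpha_r\}$, or*

*(b) an odd cycle $C$ formed by a path in $K$ and a closing edge of slack at most one.*

*The frame vectors are $e^v+e^w$ for the edges $vw$ of the forest, the outer normal $\pm e^r$ of a tight bound for each vertex anchor, and $\chi^C$ for each cycle anchor.*

There are exactly $n$ frame vectors. Each is the normal of an inequality of $T_{CY}$ that is tight at $t$.

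**Lemma 4.2** *The vectors of a frame form a basis of the lattice $\mathbb Z^V$, and their $\ell_1$-norms add up to at most $3n$. For every $v\in V$ we can write $e^v=p-q$, where $p$ and $q$ are sums of disjoint sets of frame vectors of the tree containing $v$, and $\|p\|_\infty,\|q\|_\infty\le2$.*

**Proof.** A tree with $k$ vertices contributes at most $2(k-1)+k$ to the sum of the norms.

Follow the tree from $v$ to the first vertex $r$ of the anchor. The alternating sum of the edge vectors along this path is $e^v\pm e^r$. If $r$ is a vertex anchor, this gives the required expression, and each coordinate is non-zero in at most two of the vectors used.

Now let the anchor be a cycle $C$. Let $M$ be the perfect matching of the path $C-r$, and let $M'=E(C)\setminus M$. Then
$$e^r=\chi^C-\sum_{uw\in M}(e^u+e^w)=\sum_{uw\in M'}(e^u+e^w)-\chi^C .$$
We use the expression that avoids the closing edge. Together with the path, it gives $e^v=p-q$. All vectors used are $0/1$ vectors, and each coordinate is non-zero in at most four of them. So $p_u+q_u\le4$ and $p_u-q_u\in\{0,1\}$, which implies $p_u,q_u\le2$.

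Since the $n$ frame vectors generate all unit vectors over $\mathbb Z$, they form a lattice basis. ■

**Proposition 4.3** *A point $t\in T$ is an extreme point of $T_{IP}$ if and only if it has a frame.*

**Proof.** A frame provides $n$ linearly independent valid inequalities that are tight at $t$.

Conversely, choose a spanning tree in each component of the graph of tight edges. Suppose that one of these trees, say $K$, admits no anchor, and let $s$ be a sign vector of $K$. Then $0<t_v<\alpha_v$ on $K$. Every edge of $G$ joining two vertices of $K$ of equal sign has slack at least two, and every edge with exactly one end in $K$ has slack at least one. Hence $t\pm s\in T$, and $t$ is not extreme. ■

The next lemma uses a rounding argument that is familiar for inequalities with two unit coefficients (cf. Kimura and Nakayama [12]). We will repeatedly use that two points of a polytope lie in every face that contains their midpoint.

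**Lemma 4.4** *If $t$ and $t'$ are adjacent on $T_{IP}$, then $t'-t$ is a positive integer multiple of a vector $d\in\{0,\pm1\}^V$.*

**Proof.** Let $d$ be the componentwise sign of $t'-t$. Whenever $d_v+d_w>0$, we have $d_v+d_w\le(t'_v-t_v)+(t'_w-t_w)$. Hence $t+d\in T$, and by symmetry $t'-d\in T$. These two points have the same midpoint as $t$ and $t'$, so they lie in the face $[t,t']$. ■

We call $d$ the *direction* from $t$ to $t'$. We can now show that the cycle relaxation takes over the role that the linear relaxation has for stable sets.

**Theorem 4.5** *The extreme points of $T_{IP}$ are the integer extreme points of $T_{CY}$. Two of them are adjacent on $T_{IP}$ if and only if they are adjacent on $T_{CY}$.*

**Proof.** The first statement follows from Proposition 4.3 and $T_{IP}\subseteq T_{CY}$. The same inclusion shows that adjacency on $T_{CY}$ implies adjacency on $T_{IP}$.

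Let $t,t'$ be adjacent on $T_{IP}$ with direction $d$. Put $m=t+\frac12d$, let $H$ be the support of $d$, and let $G_m$ be the spanning subgraph of edges that are tight at $m$. No edge of $G_m$ leaves $H$, because such an edge has fractional slack. Edges of $G_m$ are tight at both $t$ and $t+d$, so $d$ alternates in sign along them within $H$.

The set $H$ is a single component of $G_m$. Otherwise split it into two non-empty unions of components, and split $d=d^1+d^2$ accordingly. Edges between the two parts have slack at least one at $m$. Thus $t+d^1,t+d^2\in T$. Their midpoint is $m$, but they do not lie in $[t,t']$, a contradiction.

Let $x$ be orthogonal to the normals of all inequalities of $T_{CY}$ that are tight at $m$. It suffices to prove that $x$ is a multiple of $d$, for then the smallest face of $T_{CY}$ containing $m$ is $[t,t']$. On $H$, the vector $x$ is a multiple of $d$. Consider another component of $G_m$, with a spanning tree $K$ and a sign vector $s$. Then $x=\kappa s$ on $K$. Suppose that $\kappa\ne0$.

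No vertex bound is tight on $K$. An edge joining two vertices of $K$ of equal sign has slack at least two, since otherwise it closes a cycle $C$ for which (1) is tight and $\chi^C\cdot x=\pm\kappa$. Edges from $K$ to vertices outside $K\cup H$ have slack at least one. Hence $t+s$ and $t+d+s$ can only violate edges between $K$ and $H$.

Suppose that $t+s$ violates $va$ and that $t+d+s$ violates $wb$, where $v,w\in K$ and $a,b\in H$. Then $s_v=s_w=1$, $d_a=-1$, $d_b=1$, and both edges have slack $\frac12$ at $m$. The path from $v$ to $w$ in $K$ has even length, possibly zero. A path from $b$ to $a$ in $G_m$ has odd length. With the two edges, these paths form an odd cycle $C$ of total slack one. The sum of $m$ over $C$ is an integer, so (1) is tight at $m$. But $\chi^C\cdot x=\kappa$, a contradiction.

Consequently $p+s\in T$ for some $p\in\{t,t+d\}$. In the same way, $p'-s\in T$ for some $p'\in\{t,t+d\}$. The midpoint of these two points lies in $[t,t']$, whereas $p+s$ does not. This contradiction proves $\kappa=0$. ■

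## 5 Distances on the Stable Multi-Set Polytope

### 5.1 The diameter

We connect every extreme point to the origin by taking its frame apart.

**Theorem 5.1** *The diameter of $T_{IP}$ is at most $3n$. If $G$ is bipartite, it is at most $2n$.*

**Proof.** Lowering vertex bounds where necessary, we may assume that $\alpha_v\le\beta_{vw}$ for all edges $vw$; this does not change $T$. For an extreme point $t$ with a frame, put
$$\psi=|\{v:t_v>0\}|+\sum_{C}\frac{|C|-1}2,$$
where $C$ runs over the cycle anchors. Then $\psi\le\frac32n$, and $\psi\le n$ if $G$ is bipartite. For $t\ne0$ we construct an equal or adjacent extreme point $t'$ with a frame of smaller $\psi$. This proves the theorem.

First we modify every tree that contains a vertex of value zero. Discard its anchor and delete all of its edges at such vertices. Each resulting piece is a single vertex of value zero, or contains a vertex $w$ joined to such a vertex $r$ by a tight edge. In the latter case $t_w=\beta_{rw}\ge\alpha_w$. So every piece has a vertex anchor, and $\psi$ does not increase. We can now choose a tree $K$ on which $t$ is positive.

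Suppose that $K$ consists of a single vertex $v$, or has a leaf $v$ outside its anchor. Put $t'=t-t_ve^v$, and let $v$ be a tree of its own, anchored at its lower bound. This lowers $\psi$.

Otherwise, the anchor is a cycle $C$, and $K$ is the path obtained from $C$ by deleting the closing edge. Let $s$ be the sign vector of $K$ that is $-1$ at both ends. Put $t'=t+\lambda s$, where $\lambda\ge0$ is the largest integer with $t'\in T$. Since $t'+s\notin T$, one of the following holds at $t'$.

1. A vertex of $K$ is at one of its bounds. It replaces $C$ as the anchor.
2. An edge from $K$ to another tree is tight. We add it to the forest and discard $C$.
3. An edge joining two vertices of sign $+1$ has slack at most one. It closes an odd cycle that misses both ends of $K$, and this cycle replaces $C$.

In each case we obtain a frame of $t'$ with smaller $\psi$.

In all of these moves, the old and the new frame share $n-1$ linearly independent tight inequalities. Hence $t$ and $t'$ are equal or adjacent. ■

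Note that the bound $n$ for stable sets does not extend. For a triangle with vertex bounds $3$ and edge bounds $4$ we have $T_{IP}=T_{LP}$ by [14, Theorem 5.6]. The points at distance one and two from $(2,2,2)$ are the permutations of $(3,1,1)$ and $(3,1,0)$, and none of them is adjacent to the origin. Since diameters add under products, disjoint triangles give diameter at least $\frac43n$.

### 5.2 Faces

A face need not contain the origin, so a different argument is required. It applies to the convex hull $Q$ of any non-empty set of extreme points of $T_{IP}$. For an extreme point $t$ of $Q$, let
$$N_t=\{y\in\mathbb R^V: y\cdot t\ge y\cdot x\text{ for all }x\in Q\}$$
be its normal cone. This cone contains the frame vectors of $t$. Almost every $y$ has a unique maximizer over $Q$, which we denote by $\operatorname{opt}(y)$. Distances are measured on $Q$.

Lemma 4.2 implies that these cones are wide in the sense of [7], with $\tau\ge1/(3n^{3/2})$. The resulting estimate is of order $n^{5/2}\log n$. To obtain the exact order, we keep the three-stage scheme of [7], but adapt the random objective to the frame and change one coordinate at a time.

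**Lemma 5.2** *Let $X$ be a random vector whose density $f$ is continuously differentiable and has compact support. For $v\in V$ and $\ell\in\mathbb R$,*
$$\mathbb E\,\operatorname{dist}\big(\operatorname{opt}(X),\operatorname{opt}(X+\ell e^v)\big)\le2|\ell|\sum_{u\in V}\int|\partial_uf| .$$

**Proof.** The objectives with an optimal face of dimension at least two lie in finitely many subspaces of codimension at least two. Almost surely, the line $X+\mathbb Re^v$ misses these subspaces, and $X+\theta\ell e^v$ has a unique maximizer for every rational $\theta$. Along the segment from $X$ to $X+\ell e^v$, the maximizer then changes a finite number $\nu$ of times, each time to an adjacent point.

Divide the segment into $k$ equal parts, and let $\nu_k$ count the parts whose ends have different maximizers. Then $\nu_k\to\nu$ almost surely.

Put $\varepsilon=|\ell|/k$. By Lemma 4.2, every extreme point $t$ has a vector $q_t$ with $\|q_t\|_\infty\le2$ such that both $q_t$ and $q_t+\operatorname{sign}(\ell)e^v$ belong to $N_t$. If a part starts in $N_t+\varepsilon q_t$, both of its ends lie in $N_t$. The starting point of the $j$-th part has a density $f_j$ that is a translate of $f$. So this part is counted with probability at most
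$$\sum_t\int_{N_t}\big(f_j(y)-f_j(y+\varepsilon q_t)\big)\,dy\le2\varepsilon\sum_{u\in V}\int|\partial_uf|+o(\varepsilon).$$
Here we used that the cones $N_t$ have disjoint interiors. The error term is uniform in $j$, because $\nabla f$ is uniformly continuous and has compact support. Summation over $j$ and Fatou's lemma complete the proof. ■

Our random coefficients have the density $\rho(y)=2\sin^2(\pi y)$ on $[0,1]$, extended by zero. This function is continuously differentiable, its mean is $\frac12$, and
$$\int|\rho'|=4,\qquad\int_0^1\frac{(\rho')^2}{\rho}=4\pi^2 .$$

**Lemma 5.3** *Let $g_1,\dots,g_m$ span $\mathbb R^V$, and let $Y_1,\dots,Y_m$ be independent with density $\rho$. Then $X=\sum_jY_jg_j$ has a continuously differentiable density $f$ with compact support. If $e^u=\sum_{j\in J}\sigma_jg_j$ with $\sigma_j=\pm1$, then $\int|\partial_uf|\le2\pi\sqrt{|J|}$.*

**Proof.** The part of the sum that belongs to a basis has a density of the stated kind, and convolution with the remaining terms preserves this. Let $\varphi$ be smooth with $|\varphi|\le1$. Integration by parts, first in $\mathbb R^V$ and then in the variables $Y_j$, gives
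$$\int\varphi\,\partial_uf=-\mathbb E\,\partial_u\varphi(X)=\mathbb E\Big[\varphi(X)\sum_{j\in J}\sigma_j\frac{\rho'(Y_j)}{\rho(Y_j)}\Big].$$
The terms of the last sum are independent, with mean zero and variance $4\pi^2$. Apply the Cauchy–Schwarz inequality and take the supremum over $\varphi$. ■

**Theorem 5.4** *The convex hull of any non-empty set of extreme points of $T_{IP}$ has diameter at most $50n(n+1)$. In particular, this holds for every face.*

**Proof.** Let $t,t'$ be extreme points of $Q$, and fix a frame of each. Put $X_0=\sum_gY_gg$, where $g$ runs over the frame vectors of $t$, and define $X_0'$ in the same way for $t'$. Let $Z=\sum_vZ_ve^v$. All coefficients are independent with density $\rho$. Almost surely $\operatorname{opt}(X_0)=t$ and $\operatorname{opt}(X'_0)=t'$. We move the objective through
$$X_0\ \to\ X_0+Z\ \to\ X_0'+Z\ \to\ X_0'.$$

For the first stage, choose a uniformly random order $v_1,\dots,v_n$ of $V$, independently of the coefficients. Put $X_k=X_0+\sum_{i\le k}Z_{v_i}e^{v_i}$, and let $f_k$ be the density of $X_k$ given the order.

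Fix $u\in V$. List the vertices of its tree by non-decreasing tree distance from $u$, followed by all other vertices. Let $L$ be the first position in this list that is occupied by one of $v_1,\dots,v_k$, with $L=n+1$ if $k=0$. Then $\mathbb EL=(n+1)/(k+1)$.

If position $L$ holds a vertex $v_i$ of the tree, then $e^u$ is a signed sum of $e^{v_i}$ and the at most $L-1$ edge vectors on the path from $u$ to $v_i$. Otherwise the tree has fewer than $L$ vertices, and Lemma 4.2 writes $e^u$ as a signed sum of fewer than $L$ frame vectors. In both cases, Lemma 5.3 yields $\int|\partial_uf_k|\le2\pi\sqrt L$.

Now condition on the order and on $Z_{v_{k+1}}$, apply Lemma 5.2, and average. By Jensen's inequality,
$$\mathbb E\operatorname{dist}\big(\operatorname{opt}(X_k),\operatorname{opt}(X_{k+1})\big)\le2\pi n\sqrt{\frac{n+1}{k+1}} .$$
The sum over $k=0,\dots,n-1$ is at most $4\pi n(n+1)$. The same bound holds for the third stage.

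For the second stage, condition on $X_0$ and $X_0'$ and change the coordinates one after another. Every intermediate objective is a translate of $Z$, so its density $f$ satisfies $\sum_u\int|\partial_uf|=4n$. By Lemmas 5.2 and 4.2, the expected distance covered is at most
$$8n\,\mathbb E\|X_0-X_0'\|_1\le24n^2 .$$
Altogether, $\operatorname{dist}(t,t')\le(8\pi+24)\,n(n+1)\le50n(n+1)$. ■

### 5.3 Faces for bipartite graphs

For bipartite graphs the order drops almost to linear. The proof uses pivots that repair a degree sequence, as in Balinski's signature method [2]. Boundedness allows us to make the cheapest repair first.

**Theorem 5.5** *Let $A$ be a family of arcs on $V\cup\{0\}$, and suppose that*
$$Q=\{x:\ x_0=0,\ \ x_w-x_v\ge b_a\text{ for all }a=(v,w)\in A\}$$
*is non-empty and bounded. Then $Q$ has diameter at most $2n(1+\ln n)$. In particular, this bound holds for every face of $T_{IP}$ if $G$ is bipartite.*

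**Proof.** For bipartite $G$, negating the variables of one color class brings $T_{IP}=T_{LP}$ into the stated form. Faces are obtained by adding reversed arcs.

A point of $Q$ is extreme exactly when its tight arcs contain a spanning tree, directions being ignored. To *pivot* on a tree arc $(v,w)$, delete it and raise the side of $w$ uniformly relative to the side of $v$. Stop when an arc from the side of $w$ to the side of $v$ is tight, and insert that arc. Such an arc exists because $Q$ is bounded. The new extreme point is equal or adjacent to the old one.

A *source* is a node of $V$ with in-degree zero in the tree. A tree without sources is an arborescence rooted at $0$. Adding the inequalities along its paths shows that it defines the componentwise smallest point of $Q$. It therefore suffices to remove all sources in at most $n(1+\frac12+\dots+\frac1n)$ pivots.

The *territory* of a source $h$ consists of the nodes reached from $h$ by directed tree paths on which all nodes after $h$ belong to $V$ and have in-degree one. Its *load* is the number of tree arcs with tail in the territory. Territories are disjoint. So if there are $k$ sources, one of them, say $h$, has load at most $n/k$.

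Let $R$ be the territory of $h$. No tree arc enters $R$, and $0\notin R$, so some tree arc $(v,w)$ leaves $R$. The head of every such arc is $0$ or has in-degree at least two. Hence a pivot on $(v,w)$ creates no source. As $R$ is connected, it lies on the side of $v$, and the tail of the inserted arc is outside $R$. The other arcs leaving $R$ have heads different from $w$, and the in-degrees of these heads do not decrease.

Thus, if $h$ is still a source, its new territory is contained in $R$ and its load has decreased. A source always has positive load, so $h$ ceases to be a source after at most $n/k$ pivots. Summation over $k\le n$ gives the result. ■

### 5.4 Monotone paths

The paths of Theorem 5.4 need not be monotone. To respect an objective $c$, we use volume expansion in the spirit of [4], with a measure that has a pole at $c$. This choice makes the expansion take place along improving steps.

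**Theorem 5.6** *Let $Q$ be a face of $T_{IP}$, possibly $T_{IP}$ itself, and let $c\in\mathbb Z^V\setminus\{0\}$. From every extreme point of $Q$, a maximizer of $c$ over $Q$ is reached by a $c$-monotone path on $Q$ of length at most*
$$1+6n^2\ln(24\|c\|_1).$$

**Proof.** Put $r(y)=\|y-c\|_1$. Let $t$ be a non-optimal extreme point of $Q$. Some direction $d$ at $t$ has $c\cdot d\ge1$. By Lemma 4.4, $r(y)\ge(c-y)\cdot d\ge1$ for all $y\in N_t$. Define
$$\mu(t)=\int_{N_t}r(y)^{-2n}\,dy,$$
and extend $\mu$ additively to sets of non-optimal extreme points. For the set $S_0$ of all of them,
$$\mu(S_0)\le\int_{\|y\|_1\ge1}\|y\|_1^{-2n}\,dy=\frac{2^n}{n!}. \tag{2}$$

Let $R=\|c\|_1$. The cone $N_t$ contains the simplex spanned by $0$ and the points $Rg/\|g\|_1$, where $g$ runs over the frame vectors of $t$. By Lemma 4.2 and the inequality of arithmetic and geometric means, this simplex has volume at least $R^n/(3^nn!)$. Since $r\le2R$ on it,
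$$\mu(t)\ge\frac{(12R)^{-n}}{n!}. \tag{3}$$

The facets of $N_t$ are the sets $F_{tt'}=N_t\cap N_{t'}$ with $t'$ adjacent to $t$. The direction $d_{tt'}$ is an outer normal of $F_{tt'}$. Let $\sigma$ denote surface measure on this facet, divided by $\|d_{tt'}\|_2$, and put
$$\phi(t,t')=(c\cdot d_{tt'})\int_{F_{tt'}}r^{-2n}\,d\sigma .$$
Then $\phi(t,t')$ is positive exactly for improving steps, and $\phi(t',t)=-\phi(t,t')$.

We apply the divergence theorem on $N_t$ to two vector fields. Both are Lipschitz on $N_t$ and of order $\|y\|^{1-2n}$ at infinity, so there is no boundary term at infinity.

The field $(c-y)\,r^{-2n}$ has divergence $nr^{-2n}$ almost everywhere. Since $y\cdot d_{tt'}=0$ on $F_{tt'}$, we obtain
$$\sum_{t'}\phi(t,t')=n\mu(t). \tag{4}$$

The second field is $h\,r^{1-2n}$, where $h$ is the sum of the frame vectors of $t$. These vectors have non-positive integer products with $d_{tt'}$, and not all of the products vanish. Hence $h\cdot d_{tt'}\le-1$. On $F_{tt'}$ we also have $c\cdot d_{tt'}=(c-y)\cdot d_{tt'}\le r(y)$. Therefore
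$$\begin{aligned}\sum_{t'}\max\{\phi(t,t'),0\}&\le-\sum_{t'}(h\cdot d_{tt'})\int_{F_{tt'}}r^{1-2n}\,d\sigma\\&=(2n-1)\int_{N_t}(h\cdot\nabla r)\,r^{-2n}\,dy\ \le\ 6n^2\mu(t),\end{aligned} \tag{5}$$
because $\|\nabla r\|_\infty\le1$ and $\|h\|_1\le3n$.

Let $S_k$ be the set of extreme points from which every $c$-monotone path to a maximizer has more than $k$ steps. Sum (4) over $t\in S_k$. Terms with $t'\in S_k$ cancel. A remaining term can be positive only if $t\in S_k\setminus S_{k+1}$. So (5) gives
$$n\mu(S_k)\le6n^2\big(\mu(S_k)-\mu(S_{k+1})\big).$$
It follows that $\mu(S_k)\le e^{-k/(6n)}\mu(S_0)$. By (2) and (3), the set $S_k$ is empty as soon as $k>6n^2\ln(24R)$. ■

The dependence on $c$ can be removed by the standard replacement of an objective by a small equivalent one (cf. Frank and Tardos [10]).

**Corollary 5.7** *For every $c\in\mathbb R^V$, the paths in Theorem 5.6 can be chosen of length $O(n^3\log(2n))$.*

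**Proof.** Let $c\neq0$. For $d\in\{0,\pm1\}^V$, impose $d\cdot y\ge1$ if $c\cdot d>0$, and $d\cdot y=0$ if $c\cdot d=0$. This defines a non-empty pointed polyhedron. By Cramer's rule and Hadamard's inequality, a positive multiple $c'$ of one of its extreme points is an integer vector with $\|c'\|_\infty\le n^{n/2}$. By Lemma 4.4, $c$ and $c'$ have the same improving steps, and hence the same maximizers. Apply Theorem 5.6 to $c'$. ■

### 5.5 Lower bounds

We start from a dual transportation polyhedron of quadratic diameter, of the kind known from [2]. By Theorem 5.1, adding non-negativity inequalities creates shortcuts. We exclude these first by the objective, and then by reflecting the polytope in the coordinate hyperplanes.

**Theorem 5.8** *Let $k\ge1$.*

*(i) There is an instance on $K_{k,k}$ with an extreme point from which every monotone path to a maximizer of $\sum_vt_v$ has at least $k(k-1)/2$ steps.*

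*(ii) There is an instance on $4k$ vertices for which $T_{IP}$ has a face of diameter at least $k^2$.*

**Proof.** Put $x_0=y_0=0$ and
$$D=\{(x,y)\in\mathbb R^k\times\mathbb R^k:\ x_i+y_j\le(i-j)^2\text{ for }0\le i,j\le k\}.$$
For $i<i'$ and $j<j'$, the pairs $(i,j')$ and $(i',j)$ cannot both be tight, since
$$(i-j')^2+(i'-j)^2>(i-j)^2+(i'-j')^2 .$$
So the tight pairs form a chain in the componentwise order. At an extreme point there are at least $2k$ of them besides $(0,0)$. They therefore form a monotone lattice path from $(0,0)$ to $(k,k)$. The lattice paths of adjacent points differ in one pair. Hence the sum $\Phi$ of $j-i$ over all tight pairs changes by exactly two in each step.

The point $p$ given by $x_i=i^2-2ik$ and $y_j=j^2$ lies in $D$. Its tight pairs are the $(0,j)$ and the $(i,k)$, so it is extreme with $\Phi=k^2$. Exchanging $x$ and $y$ gives an extreme point $p'$ with $\Phi=-k^2$. Thus $p$ and $p'$ have distance at least $k^2$ on $D$.

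The maximum of the coordinate sum over $D$ is zero, and all pairs $(i,i)$ are tight at a maximizer. So an optimal extreme point has $\Phi\le k$, and its distance from $p$ is at least $k(k-1)/2$.

(i) Let $M=3k^3$. In $K_{k,k}$, give the $i$-th vertex of each side the bound $M+i^2$, and give the edge $ij$ the bound $2M+(i-j)^2$. Then $T_{IP}=T_{LP}$ is the non-negative part of $D+M\mathbf 1$.

The coordinate sum of $p$ is at least $-k^3/2$, and all coordinates on $D$ are at most $k^2$. So every point of $D$ that is at least as good as $p$ has all coordinates greater than $-M$. A monotone path on $T_{IP}$ starting at $p+M\mathbf 1$ therefore stays in the open positive orthant, and is a translate of a path on $D$. This proves (i).

(ii) For the same instance, let $P$ be the polytope defined by $|z_v|\le\alpha_v$ and $|z_v|+|z_w|\le\beta_{vw}$. We have $0<\alpha_w<\beta_{vw}$ for all edges. So if $z\in P$ and $z_v=0$, then $z\pm\varepsilon e^v\in P$ for small $\varepsilon>0$.

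Consequently, an extreme point $z$ of $P$ has no zero coordinate, and the vector $|z|$ of absolute values is an extreme point of both $D+M\mathbf 1$ and $T_{LP}$. In particular, $P$ is integral.

A one-dimensional face of $P$ that avoids the coordinate hyperplanes is a reflection of such a face of $D+M\mathbf 1$. A one-dimensional face that meets $z_v=0$ is parallel to $e^v$, and by symmetry its ends have the same absolute values. Hence $z\mapsto|z|-M\mathbf 1$ maps adjacent points of $P$ to equal or adjacent points of $D$. So $p+M\mathbf 1$ and $p'+M\mathbf 1$ have distance at least $k^2$ on $P$. By Lemma 3.2, $P$ is isomorphic to a face of a stable multi-set polytope on $4k$ vertices. ■

Lemma 3.2, Theorem 5.4 and the polytope $P$ of the last proof together give the following.

**Corollary 5.9** *The largest diameter of a bounded integer hull of a system of inequalities $\pm z_v\le b$ and $\pm z_v\pm z_w\le b$ in $n$ variables is $\Theta(n^2)$.*

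## 6 Concluding Remarks

Table 1 collects the worst-case bounds. By Gerards and Schrijver [11], odd cycle inequalities describe $T_{IP}$ for a restricted class of graphs. Theorem 4.5 shows that they determine its adjacency relation for all graphs.

| | Stable sets | Stable multi-sets, $G$ bipartite | Stable multi-sets |
|---|---|---|---|
| Adjacency inherited from | $T_{LP}$ | $T_{LP}$ | $T_{CY}$ |
| Diameter | $\le n$ | $\le2n$ | $\le3n$ |
| Diameter of a face | $\le n$ | $\le2n(1+\ln n)$ | $\Theta(n^2)$ |
| Shortest monotone path, $c=\mathbf 1$ | $\le n$ | $\Omega(n^2)$, $O(n^2\log n)$ | $\Omega(n^2)$, $O(n^2\log n)$ |
| Shortest monotone path, any $c$ | $\le n$ | $\Omega(n^2)$, $O(n^3\log n)$ | $\Omega(n^2)$, $O(n^3\log n)$ |

Table 1: The graphs of the stable set and stable multi-set polytopes

Three gaps remain. The best constant in Theorem 5.1 lies between $\frac43$ and $3$. We do not know whether the logarithm in Theorem 5.5 is necessary. Nor do we know whether monotone paths of quadratic length exist for every objective. Finally, Theorem 5.6 is an existence statement. Since the stable multi-set problem is $\mathcal{NP}$-hard, its paths cannot in general be computed in polynomial time unless $\mathcal P=\mathcal{NP}$.
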